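# Repairing Supervisors Against Sensor Deception Attacks on Initial-State Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor deception attacker can make a supervised discrete-event system disclose that it started in a secret state. This paper asks whether such a leak can be repaired without changing the attack-free closed-loop behavior. The only freedom lies in decisions on events that the supervisor believes to be infeasible. If the supervisor is told whether the initial state is secret, or if all controllable events are observable, then one explicit candidate is optimal and the repair problem is PSPACE-complete. In general, the existence of a deterministic repair is 2EXPTIME-complete, and doubly exponential memory can be necessary. Non-deterministic supervisors whose choices are hidden from the attacker repair strictly more systems. For them we find an exact boundary: for any fixed set of instants at which tampering is permitted, the problem is decidable if and only if that set is finite. The 2EXPTIME, memory and undecidability lower bounds need only a two-state nominal supervisor, one controllable event, and an attacker that erases at most one observation.

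## I. Introduction

Networked control systems act on sensor readings that an adversary may be able to alter. An altered reading changes the control action, and the response of the plant may then disclose confidential information.

For discrete-event systems (DES), confidentiality of the starting point is expressed by *initial-state opacity* [1]: no observation may prove that the initial state was secret. Supervisors can enforce opacity against passive intruders [2], [3]. Yao, Yin and Li [4] showed that an active attacker can defeat such a supervisor by erasing or replacing observations, and they gave a procedure for synthesizing the attack; see also [5].

In this paper, we ask whether the weakness belongs to the closed-loop behavior or only to the supervisor that implements it. A supervisor also decides on events that cannot occur at its current state estimate. We call these *decoy decisions*. They have no effect until an attack makes the estimate wrong. Against physical damage, it is best to disable all such events. For privacy the choice is harder, because an enabled event may extend a secret run, or may supply the non-secret run that hides it. A *repair* is a choice of decoy decisions that defeats every attacker of [4]. We obtain the following classification.

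| Supervisor | Existence of a repair |
|---|---|
| Told whether the initial state is secret | PSPACE-complete |
| Not told, all controllable events observable | PSPACE-complete |
| Not told, deterministic | 2EXPTIME-complete |
| Not told, with hidden non-deterministic choices | Undecidable |

The last problem becomes decidable exactly when tampering is confined to finitely many instants. In [4], the supervisor's ignorance of the initial state is taken to be without loss of generality. For repair, this one bit changes both solvability and complexity.

The closest work has two strands. Behavior-preserving replacement of supervisors was introduced by Zhu, Lin and Su [6], and Tai, Lin and Su [7] gave a decision procedure for it. Their attackers act on actuators and seek damage. Damage is also the objective in [8], which treats sensor attacks. In the second strand, Xie, Yin and Li [9] gave a complete algorithm for non-deterministic supervisors that enforce current-state opacity against a passive intruder. Our results show that no such algorithm exists for initial-state opacity once the intruder may erase one event, whether or not behavior must be preserved. The recent work [10] verifies opacity under corrupted observations, with no supervisor in the loop. To the best of our knowledge, repair against attacks on privacy has not been studied.

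Sections II and III give the model and the problem. Section IV treats the PSPACE cases. Section V builds the plant used in the lower bounds. Sections VI and VII treat deterministic and non-deterministic repairs, and Section VIII concludes.

## II. Preliminary

### A. Supervisory Control of DES

A plant is a finite automaton $G=(X,\Sigma,\delta,X_0)$ with a partial transition function $\delta$. We write $\Delta_G(x)$ for the events defined at $x$, and $\mathcal L(G,x)$ for the language generated from $x$. The initial states are split into nonempty sets $X_{sec}$ and $X_{ns}$ of secret and non-secret states. Events are split by observability and by controllability:
$$\Sigma=\Sigma_o\,\dot\cup\,\Sigma_{uo}=\Sigma_c\,\dot\cup\,\Sigma_{uc}.$$
The projection $P$ deletes unobservable events.

A supervisor is a map $R:\Sigma_o^*\to\Gamma$, where $\Gamma=\{\gamma\subseteq\Sigma:\Sigma_{uc}\subseteq\gamma\}$. A string of $\mathcal L(G,x)$ belongs to $\mathcal L(R/G,x)$ if each of its prefixes $s\sigma$ satisfies $\sigma\in R(P(s))$.

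The *nominal* supervisor $S$ is given by a finite automaton $H$ with state set $Z$. It changes state only on observable events, and issues the decision $\Delta_H(z)$ in state $z$. Its set of observations is
$$\mathcal N=\bigcup_{x\in X_0}P(\mathcal L(S/G,x)).$$

For $U\subseteq X$, let $\mathsf{UR}_\gamma(U)$ be the states reachable from $U$ by strings over $\Sigma_{uo}\cap\gamma$, and let $\mathsf{NX}_\sigma(U)$ be the $\sigma$-successors of $U$. For $Y\subseteq X_0$, the nominal current-state estimate is
$$E_Y(\beta)=\{\delta(x,s):x\in Y,\ s\in\mathcal L(S/G,x),\ P(s)=\beta\}.$$
It is computed recursively with $\mathsf{NX}$ and $\mathsf{UR}$. We have $\beta\in\mathcal N$ iff $E_{X_0}(\beta)\ne\emptyset$.

### B. Sensor Deception and Initial-State Estimates

We use the attack model of [4]. The attacker knows the plant and the supervisor, observes $\Sigma_o$, and may tamper with the vulnerable events $\Sigma_v\subseteq\Sigma_o$. Put $\mathcal V(\sigma)=\Sigma_v\cup\{\epsilon\}$ for $\sigma\in\Sigma_v$, and $\mathcal V(\sigma)=\{\sigma\}$ otherwise.

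A *history* is a sequence $h=(\sigma_1,\tau_1)\cdots(\sigma_k,\tau_k)$ with $\sigma_i\in\Sigma_o$ and $\tau_i\in\mathcal V(\sigma_i)$. The attacker sees $\mathsf{obs}(h)=\sigma_1\cdots\sigma_k$, while the supervisor receives $\mathsf{tam}(h)=\tau_1\cdots\tau_k$. An alarm is raised when the received string leaves $\mathcal N$. We call $h$ *stealthy* if $\tau_1\cdots\tau_{k-1}\in\mathcal N$, so that no alarm precedes its last step.

A *run along $h$ under $R$* from $x\in X_0$ is a string $w_1\sigma_1\cdots w_k\sigma_k\in\mathcal L(G,x)$ such that, for each $i$, we have $w_i\in\Sigma_{uo}^*$ and every event of $w_i\sigma_i$ lies in $R(\tau_1\cdots\tau_{i-1})$. Let $I_R(h)$ be the set of initial states that have such a run. This is the attacker's initial-state estimate.

An attack strategy assigns a history to each observation, and every feasible history arises from some strategy. Hence $S/G$ is *IS-attackable* in the sense of [4] iff some stealthy $h$ satisfies $\emptyset\neq I_S(h)\subseteq X_{sec}$. It is initial-state opaque iff no untampered history does so.

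## III. Repair Against Active Attacks

### A. Motivating Example

**Example 1.** Let $\Sigma_o=\{a,b,v\}$, $\Sigma_v=\{v\}$ and $\Sigma_c=\Sigma_{uo}=\{u\}$. The secret initial state $1$ generates the prefixes of $ava$ and $bvua$. The non-secret initial state $2$ generates the prefixes of $avua$ and $bv$. Supervisor $S$ enables $u$ only after $av$. From either state the observations are the prefixes of $ava$ and $bv$, so $S/G$ is opaque.

Suppose that the attacker erases $v$ after $a$. Then $u$ stays disabled, and observing $ava$ reveals state $1$. Enabling $u$ already after $a$ removes this leak, and changes nothing in the absence of attacks.

Enabling $u$ after $b$ also changes nothing in the absence of attacks. However, it creates a new leak: after erasing $v$, the attacker may observe $bva$, which only state $1$ can produce. Thus the least and the most permissive implementations both leak, whereas enabling $u$ exactly after $a$ and $av$ is secure.

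### B. Decoy Decisions and Problem Formulation

Write $R\equiv_Y S$ if $\mathcal L(R/G,x)=\mathcal L(S/G,x)$ for every $x\in Y$. We omit the subscript when $Y=X_0$. Let $F_Y(\beta)=\bigcup_{x\in E_Y(\beta)}\Delta_G(x)$, and define
$$\underline S_Y(\beta)=\Sigma_{uc}\cup(S(\beta)\cap F_Y(\beta)),\qquad \overline S_Y(\beta)=S(\beta)\cup(\Sigma\setminus F_Y(\beta)).$$
The next lemma is the equivalence criterion of [7] in our notation.

**Lemma 1.** $R\equiv_YS$ iff $\underline S_Y(\beta)\subseteq R(\beta)\subseteq\overline S_Y(\beta)$ for all $\beta$.

*Proof.* By induction on length, the two languages from $x$ coincide iff $R(P(s))$ and $S(P(s))$ agree on $\sigma$ whenever $s\in\mathcal L(S/G,x)$ and $s\sigma\in\mathcal L(G,x)$. For $x\in Y$ and $P(s)=\beta$, these events $\sigma$ form the set $F_Y(\beta)$. Agreement on $F_Y(\beta)$ is the stated pair of inclusions. ∎

**Definition 1 (Repairs).** Let $\mathcal F_{sec}$ be a nonempty set of supervisors $R\equiv_{X_{sec}}S$, and let $\mathcal F_{ns}$ be a nonempty set of supervisors $R\equiv_{X_{ns}}S$. A stealthy history $h$ *leaks* if

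- $I_R(h)\cap X_{sec}\ne\emptyset$ for some $R\in\mathcal F_{sec}$, and
- $I_R(h)\cap X_{ns}=\emptyset$ for all $R\in\mathcal F_{ns}$.

If no history leaks, the pair is an *informed repair*. If moreover $\mathcal F_{sec}=\mathcal F_{ns}=\mathcal F$, then $\mathcal F$ is a *non-deterministic repair*. If also $\mathcal F=\{R\}$, then $R$ is a *deterministic repair*.

Intuitively, one member of the appropriate set is picked privately and then executed. The attacker knows the sets, but sees neither the pick nor the issued decisions. An informed supervisor may use different sets for secret and non-secret initial states. In all cases the alarm remains the one defined by $\mathcal N$.

The non-deterministic supervisors of [9] make their choices online, which is equivalent for our purposes. Such a supervisor yields the set of its deterministic resolutions. Conversely, a set yields the supervisor that offers the decisions of all members consistent with the past. Both translations preserve the possible decision sequences along each received string.

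**Problem 1 (Repair Problem).** Given $G$, $H$, $\Sigma_o$, $\Sigma_c$, $\Sigma_v$ and $X_{sec}$, decide whether a repair of a given kind exists.

## IV. The Canonical Repairs

In two cases it is enough to examine a single candidate. To check a candidate, we track the pair $B_R(h)=(U,V)$ of the end states of runs along $h$ from $X_{sec}$ and from $X_{ns}$, respectively. For $\sigma\in\gamma$, put
$$\mathsf{post}_{\gamma,\sigma}(U,V)=\big(\mathsf{NX}_\sigma(\mathsf{UR}_\gamma(U)),\ \mathsf{NX}_\sigma(\mathsf{UR}_\gamma(V))\big).$$
For $\sigma\notin\gamma$, the value is $(\emptyset,\emptyset)$. Then $B_R(\epsilon)=(X_{sec},X_{ns})$ and
$$B_R(h(\sigma,\tau))=\mathsf{post}_{R(\mathsf{tam}(h)),\sigma}(B_R(h)).\tag{1}$$
We call $(U,V)$ *exposed* if $U\ne\emptyset$ and $V=\emptyset$.

**Theorem 1.**

1. An informed repair exists iff $(\{\underline S_{X_{sec}}\},\{\overline S_{X_{ns}}\})$ is one.
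2. If $\Sigma_c\subseteq\Sigma_o$, then a non-deterministic repair exists iff $\underline S$ is a deterministic repair.

Both conditions are PSPACE-complete to decide.

*Proof.* Enlarging decisions preserves runs. By Lemma 1, a secret run under $\underline S_{X_{sec}}$ is a run under every $R\equiv_{X_{sec}}S$. Likewise, a non-secret run under any $R\equiv_{X_{ns}}S$ is a run under $\overline S_{X_{ns}}$. A history that leaks for the canonical pair therefore leaks for every pair. This proves 1).

For 2), let $h$ leak for $\underline S$ and let $R\equiv S$. The secret run is also a run under $R$. Suppose that $R$ had a non-secret run along $h$. Its unobservable events are uncontrollable. Its observable events are enabled by $\underline S$, because the secret run uses them at the same steps. So it would be a run under $\underline S$, a contradiction. Hence $h$ leaks for every set of supervisors equivalent to $S$.

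To find a leak of either candidate, guess a history step by step. It suffices to store the state of $H$, the sets $E_{X_{sec}}$ and $E_{X_{ns}}$ for the received string, and the pair $(U,V)$, each component being updated with its own decision. This uses polynomial space, so Savitch's theorem gives membership in PSPACE.

For hardness, take $\Sigma_c=\Sigma_v=\emptyset$. A repair then exists iff $G$ is initial-state opaque. This is PSPACE-hard to decide for non-deterministic plants [1], and non-determinism can be replaced by unobservable choice events. ∎

**Example 2.** In Example 1, the canonical informed supervisor never enables $u$ from state $1$, and always enables it from state $2$. It is a repair. Since $\underline S$ leaks although a deterministic repair exists, the hypothesis in part 2) cannot be dropped.

## V. The Test Plant

We now show how one erasure imposes constraints on decoy decisions. The erasure starts a test whose starting time the supervisor does not know.

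Let $\Lambda$ be an alphabet containing $\#$, and put $W=\Lambda^*\#$. A *labeling* is a map $f:\Lambda^*\to\{0,1\}$ that vanishes on $W$. Let $u,v\notin\Lambda$. A *probe* is a string $\pi=wvy$ with $w\in W$ and $y\in\Lambda^*$.

A *decoration* of $\pi$ inserts one $u$ after each of some letters of $y$. It is *allowed by $f$* if $f(wy')=1$ for every prefix $y'$ of $y$ after which $u$ is inserted. The set of all decorations is $\mathsf{Dec}=Wv(\Lambda\{\epsilon,u\})^*$.

**Definition 2 (Tests).** A *test* is a pair of non-deterministic finite automata over $\Lambda\cup\{u,v\}$, called its *trigger* and its *cover*. A labeling *satisfies* an automaton on $\pi$ if it allows a decoration of $\pi$ that the automaton accepts. A set of labelings *fails* the test on $\pi$ if some member satisfies the trigger and no member satisfies the cover.

Consider $r$ tests, whose triggers and covers accept the languages $\mathsf{Tr}_k$ and $\mathsf{Cv}_k$. Take new end markers $\dashv_0,\dots,\dashv_r$, put $D=\{\dashv_1,\dots,\dashv_r\}$, and define
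$$K_{sec}=Wu{\dashv_0}\ \cup\ \bigcup_{k=1}^r(\mathsf{Tr}_k\cap\mathsf{Dec}){\dashv_k},$$
$$K_{ns}=\Lambda^*D\ \cup\ Wv\Lambda^*\ \cup\ Wvu\Lambda^*D\ \cup\ \bigcup_{k=1}^r(\mathsf{Cv}_k\cap\mathsf{Dec}){\dashv_k}.$$

Take trim automata for these two languages, with initial states $x_{sec}$ and $x_{ns}$. Replace each state that has $d>1$ outgoing transitions by a chain of $d$ states linked by a new event $c$, each carrying one of those transitions. The result is the deterministic *test plant*. After deleting $c$, its two initial states generate the prefixes of $K_{sec}$ and $K_{ns}$. Its number of states is linear in $|\Lambda|+r$ plus the total size of the tests.

Set $X_{sec}=\{x_{sec}\}$, $\Sigma_{uo}=\{u,c\}$, $\Sigma_c=\{u\}$ and $\Sigma_v=\{v\}$. The nominal supervisor $S$ enables $u$ iff the last received event is $v$, so it has two states. Event $v$ occurs at most once in any run.

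For a supervisor $R$ and $\beta\in\Lambda^*$, put $f_R(\beta)=1$ iff $u\in R(\beta)$. For a labeling $f$, let $R_f$ follow $f$ on $\Lambda^*$ and follow $S$ elsewhere. Finally, let $h_{\pi,k}$ be the history with observation $\pi{\dashv_k}$ in which $v$ is erased, where $1\le k\le r$.

**Lemma 2.** For the test plant, $S/G$ is initial-state opaque, and the following hold.

1. Every $R_f$ is equivalent to $S$. If $R\equiv S$, then $f_R$ is a labeling.
2. Every $h_{\pi,k}$ is stealthy. For $R\equiv S$, the set $I_R(h_{\pi,k})$ contains $x_{sec}$ iff $f_R$ satisfies the $k$th trigger on $\pi$. It contains $x_{ns}$ iff $f_R$ satisfies the $k$th cover on $\pi$.
3. For any other history $h$ and any $R,R'\equiv S$, if $x_{sec}\in I_R(h)$, then $x_{ns}\in I_{R'}(h)$.

*Proof.* Since $S$ disables $u$ on $W$, each nominal secret observation is a prefix of a string in $Wv\Lambda^*D$. Since $S$ enables $u$ after $v$, the branch $Wvu\Lambda^*D$ produces the same observation from $x_{ns}$. This gives opacity.

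For $\beta\in\Lambda^*$, we have $u\in F(\beta)$ iff $\beta\in W$. So 1) follows from Lemma 1.

For 2), let $\pi=wvy$. The received string $wy{\dashv_k}$ lies in $\Lambda^*D\subseteq\mathcal N$. The decision in force just after $v$ is $R(w)$, which blocks the branch $Wvu\Lambda^*D$. The decision after a nonempty prefix $y'$ of $y$ is $R(wy')$. Hence the runs along $h_{\pi,k}$, with $c$ deleted, are exactly the accepted decorations of $\pi$ allowed by $f_R$, followed by $\dashv_k$.

For 3), if $h$ erases nothing, then both estimates equal the nominal one, and opacity applies. Otherwise, the existence of a secret run forces $\mathsf{obs}(h)\in Wv\Lambda^*$. This string is generated from $x_{ns}$ by uncontrollable events alone. ∎

Consequently, a set $\mathcal F$ of supervisors equivalent to $S$ leaks at $h_{\pi,k}$ iff $\{f_R:R\in\mathcal F\}$ fails the $k$th test on $\pi$, and it leaks nowhere else.

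**Remark 1.** The lower bounds below remain valid if the new supervisors need not be equivalent to $S$, and each is monitored against its own attack-free observations. A member that enables $u$ at some $w\in W$ reveals the secret along the untampered observation $w{\dashv_0}$. The proof of 2) uses only that $u$ is disabled on $W$ and that strings of $\Lambda^*D$ raise no alarm. The latter holds for every supervisor.

## VI. Synthesis of Deterministic Repairs

### A. The Repair Game

The All Attack Structure of [4] follows one attacker estimate at a time. A supervisor must protect all estimates compatible with what it has received. We therefore apply a second subset construction, in the manner of Reif [11].

For a set $\mathcal B$ of pairs, let $\mathsf{cl}_\gamma(\mathcal B)$ be its closure under the maps $\mathsf{post}_{\gamma,\sigma}$ with $\sigma\in\Sigma_v$. This accounts for erasures. For $\tau\in\Sigma_o$, put
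$$\mathsf{next}_{\gamma,\tau}(\mathcal B)=\{\mathsf{post}_{\gamma,\sigma}(B):B\in\mathsf{cl}_\gamma(\mathcal B),\ \sigma\in\Sigma_o,\ \tau\in\mathcal V(\sigma)\}.$$
Call $\gamma$ *safe at $\mathcal B$* if no pair $\mathsf{post}_{\gamma,\sigma}(B)$ with $B\in\mathsf{cl}_\gamma(\mathcal B)$ and $\sigma\in\Sigma_o$ is exposed.

**Proposition 1.** The existence of a deterministic repair is decidable in doubly exponential time. If one exists, then one exists with at most $|Z|\cdot2^{|X|}\cdot2^{4^{|X|}}$ states.

*Proof.* Let $\mathcal B_R(\beta)$ collect the pairs $B_R(h)$ over the histories with $\mathsf{tam}(h)=\beta$ that do not end in an erasure. By (1), the pairs of all histories with $\mathsf{tam}(h)=\beta$ form $\mathsf{cl}_{R(\beta)}(\mathcal B_R(\beta))$. Moreover,
$$\mathcal B_R(\epsilon)=\{(X_{sec},X_{ns})\},\qquad\mathcal B_R(\beta\tau)=\mathsf{next}_{R(\beta),\tau}(\mathcal B_R(\beta)).$$
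Thus $R\equiv S$ is a repair iff $R(\beta)$ is safe at $\mathcal B_R(\beta)$ for every $\beta\in\mathcal N$.

Consider the game with positions $(z,E,\mathcal B)$, where $z$ and $E$ are the state of $H$ and the nominal estimate after the received string. These two components determine the interval of Lemma 1, which we denote by $\Gamma(z,E)$. The defender picks a decision $\gamma\in\Gamma(z,E)$ that is safe at $\mathcal B$, and loses if there is none. The opponent then picks an event $\tau$ that keeps the received string in $\mathcal N$, if there is one. The components $z,E$ are updated as under $S$, and $\mathcal B$ becomes $\mathsf{next}_{\gamma,\tau}(\mathcal B)$.

Strategies that never lose are exactly the deterministic repairs, restricted to $\mathcal N$. A finite safety game is solvable in time polynomial in its size, and positional strategies suffice. There are at most $|Z|\cdot2^{|X|}\cdot2^{4^{|X|}}$ positions and $2^{|\Sigma|}$ decisions. ∎

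**Example 3.** In Example 1, after $a$ is received, the closure contains $(\{\delta(1,av)\},\{\delta(2,av)\})$. A further $a$ exposes this pair unless $u$ is enabled. After $b$ is received, the corresponding pair is exposed by $a$ exactly when $u$ is enabled. The game therefore recovers the two decoy decisions found earlier.

### B. Matching Lower Bounds

The second exponential cannot be avoided. The proof adapts the technique of checking a computation at a privately chosen place [11].

**Theorem 2.** The existence of a deterministic repair is 2EXPTIME-complete. Moreover, for each $n\ge2$ there is an instance with $O(n)$ plant states, over a fixed alphabet, that has a deterministic repair but none with fewer than $2^{2^n-1}$ states. Both lower bounds hold for test plants.

*Proof.* Membership is Proposition 1.

*Ring games.* A ring game consists of an integer $n\geq2$ in unary, a set $C=\{t_1,\dots,t_m\}$ containing $\triangleright,\square,\bot$, and a rule $\varphi:C^3\times\{0,1\}^2\to C$. A configuration is a map $\kappa:\mathbb Z_{2^n}\to C$. Initially $\kappa_0(0)=\triangleright$, and all other cells hold $\square$. In each round the opponent picks a bit $e$, and the player answers with a bit $d$. Each cell $a$ then becomes
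$$\varphi(\kappa(a-1),\kappa(a),\kappa(a+1),e,d).$$
The player wins if $\bot$ never appears.

Deciding the winner is 2EXPTIME-hard, because alternating exponential space equals 2EXPTIME [12]. Indeed, take an alternating machine with binary branching that first writes its input, halts on all branches, and uses at most $2^n$ cells. Let a cell hold a tape symbol and possibly the head state. Let $e$ resolve universal choices and $d$ existential ones. Accepting configurations stay fixed, and a rejecting state produces $\bot$.

*The tests.* Let $\Lambda=\{\#,0,1,\mathsf e_0,\mathsf e_1,\mathsf d_0,\mathsf d_1\}\,\dot\cup\,C$. Define *query blocks* and *move blocks* by
$$\mathsf Q(a)=\#\,\mathrm{bin}(a)\,t_1\cdots t_m,\qquad\mathsf M(e)=\#\,\mathsf e_e\,\mathsf d_0\,\mathsf d_1,$$
where $\mathrm{bin}(a)$ has $n$ digits, least significant first. A labeling *claims* an occurrence of a letter if it equals $1$ on the prefix ending there, with $v$ deleted. An automaton checks a claim located after $v$ by requiring $u$ after that letter.

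All triggers require the probe to be a concatenation of blocks, with $v$ inserted after the $\#$ of one *marked* block. Their further conditions are as follows.

- **R1.** Trigger: there is no move block, and the marked block is last and equals some $\mathsf Q(a)$. Cover: $\kappa_0(a)$ is claimed in it.
- **R2.** Trigger: the marked block is last and is a move block. Cover: $\mathsf d_0$ or $\mathsf d_1$ is claimed in it.
- **R3.** Trigger: the marked block is last and is a query block, in which $\bot$ or two different symbols of $C$ are claimed. The cover is empty.
- **R4**, one test for each $(t,t',t'',e,d)$. Trigger: from the marked block on, the probe consists of query blocks starting with some $\mathsf Q(a_1)\mathsf Q(a_2)\mathsf Q(a_3)$, then $\mathsf M(e)$, then query blocks ending with some $\mathsf Q(a)$. The symbols $t,t',t''$ are claimed in the first three blocks, respectively, and $\mathsf d_d$ is claimed in the move block. Cover: $a_2\ne a_1+1$, or $a_3\ne a_2+1$, or $a\ne a_2$, or $\varphi(t,t',t'',e,d)$ is claimed in the last block.

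Each automaton has size $n\cdot\mathrm{poly}(m)$. Only the inequalities in R4 need explanation. The cover guesses a digit of the earlier address and remembers the value expected in the later one. For a successor, this is the guessed digit, flipped iff all preceding digits of its address are $1$. It then counts digits modulo $n$, and finds a different value at the same position of the later address. It need not check the block format, which the trigger does.

*A winning strategy gives a repair.* Along any concatenation of blocks, play the strategy against the bits $e$ of the move blocks. Let $f$ claim exactly the strategy's answer in each move block, and exactly the current content of cell $a$ in each $\mathsf Q(a)$. Let $f=0$ elsewhere. Then $\{f\}$ fails none of R1–R3. If it triggers R4 and the addresses match, then $t,t',t'',d$ are the true contents and the true answer, so the required symbol is claimed. By Lemma 2, $R_f$ is a repair.

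*A repair gives a winning strategy.* Let $R$ be a repair and $f=f_R$, so that $\{f\}$ fails no test. Put
$$\mathsf w=\mathsf Q(-1)\mathsf Q(0)\cdots\mathsf Q(2^n-1)\mathsf Q(0),\qquad\rho_j=\mathsf w\,\mathsf M(e_1)\cdots\mathsf w\,\mathsf M(e_j).$$
After the opponent's bits $e_1,\dots,e_j$, the player answers with the least $d$ such that $\mathsf d_d$ is claimed in the last block of $\rho_j$. It exists by R2. Let $\kappa_j$ be the resulting configuration. We show by induction on $j$:

$(*)$ If $\rho_j$ is followed by query blocks only, then $f$ claims $\kappa_j(a)$ in each $\mathsf Q(a)$ among them.

For $j=0$ this is R1. For the step, consider such a block $\mathsf Q(a)$ after $\rho_{j+1}$, and end the probe there. The last copy of $\mathsf w$ in $\rho_{j+1}$ contains $\mathsf Q(a-1)\mathsf Q(a)\mathsf Q(a+1)$. Mark the first of these blocks. By the induction hypothesis, the instance of R4 for the true contents and moves is triggered. The addresses match, so its cover forces the claim of $\kappa_{j+1}(a)$.

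By $(*)$ and R3, $\bot$ never appears. This proves hardness.

*Memory.* Fix $C=\{\triangleright,\square,\bot,\mathsf a_0,\mathsf a_1\}$ and the rule that moves $\triangleright$ one cell to the right, leaving $\mathsf a_e$ behind. The player wins, and the plant has $O(n)$ states. After $j=2^n-1$ rounds, the $2^j$ choices of the opponent give distinct configurations. By $(*)$ and R3, any repair claims $\kappa_j(a)$, and no other symbol of $C$, in the last block of $\rho_j\mathsf Q(a)$. Its state after $\rho_j$ therefore determines $\kappa_j$, so it has at least $2^j$ states. ∎

## VII. Synthesis of Non-Deterministic Repairs

With several members, a secret run under one member may be hidden by a non-secret run under another. Both runs must follow the same history. It is therefore no longer enough to record the possible pairs without recording which history produced them.

**Definition 3 (Attack Instants).** Let $T$ be a set of positive integers. A *$T$-history* is a history with $\tau_i=\sigma_i$ for all $i\notin T$. A *$T$-repair* is a nonempty set of supervisors equivalent to $S$ for which no $T$-history leaks.

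The empty set describes a passive intruder. The set of all positive integers gives the non-deterministic repairs of Definition 1.

### A. Finitely Many Attack Instants

For finite $T$, finitely many tags identify the histories. We combine these tags with the idea of [9] of tracking all estimates that the private choices can produce.

**Proposition 2.** If $T$ is finite, then the existence of a $T$-repair is decidable.

*Proof.* Let $T\subseteq\{1,\dots,k\}$. The *tag* of a $T$-history $h$ is its prefix of length $\min(k,|h|)$. The tag and $\mathsf{tam}(h)$ determine $h$, because all later steps are untampered.

Redefine $\mathcal B_R(\beta)$ using only $T$-histories, and attach to each pair the tag of its history. A tag determines which next steps are permitted, and each step determines the next tag. Hence $\mathsf{cl}$ and $\mathsf{next}$ extend to sets of tagged pairs, of which there are finitely many.

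For a set $\mathcal F$ of supervisors and $\beta\in\mathcal N$, put
$$\mathcal D_{\mathcal F}(\beta)=\{(\mathcal B_R(\beta),R(\beta)):R\in\mathcal F\}.$$
Given a relation $\mathcal D$ of this type, a tag $g$ and $\sigma\in\Sigma_o$, form the componentwise union of
$$\{\mathsf{post}_{\gamma,\sigma}(B):(\mathcal B,\gamma)\in\mathcal D,\ (g,B)\in\mathsf{cl}_\gamma(\mathcal B)\}.$$
Call $\mathcal D$ *safe* if none of these unions is exposed. Since $g$ and $\beta$ determine the history, a set $\mathcal F$ of supervisors equivalent to $S$ is a $T$-repair iff $\mathcal D_{\mathcal F}(\beta)$ is safe for all $\beta\in\mathcal N$.

Now modify the repair game. A position is $(z,E,\mathfrak B)$, where $\mathfrak B$ is a nonempty collection of sets of tagged pairs. Initially its only element is the set for the empty history. The defender picks a safe relation $\mathcal D\subseteq\mathfrak B\times\Gamma(z,E)$ whose domain is all of $\mathfrak B$. After the opponent picks $\tau$, the collection becomes $\{\mathsf{next}_{\gamma,\tau}(\mathcal B):(\mathcal B,\gamma)\in\mathcal D\}$. This is a finite safety game.

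A $T$-repair $\mathcal F$ gives the winning strategy $\mathcal D_{\mathcal F}$. Conversely, let $\beta\mapsto\mathcal D(\beta)$ be a winning strategy. Let $\mathcal F$ consist of all $R$ with $(\mathcal B_R(\beta),R(\beta))\in\mathcal D(\beta)$ for every $\beta\in\mathcal N$. Its members are equivalent to $S$ by Lemma 1.

Each element of $\mathcal D(\beta)$ has a chain of predecessors along the prefixes of $\beta$, and this chain defines a supervisor on those prefixes. The supervisor extends to a member of $\mathcal F$ by induction on length, since every chosen relation has full domain. Thus $\mathcal F$ is nonempty and $\mathcal D_{\mathcal F}=\mathcal D$. So $\mathcal F$ is a $T$-repair. ∎

### B. Infinitely Many Attack Instants

A member that hides one secret run may create another, which a further member must hide. We make this chain follow a computation. Requirements that each trace have a successor trace are a known source of undecidability for hyperproperties [13]. Here the time of one erasure and the time of the end marker suffice to identify a configuration.

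A deterministic two-counter machine $\mathcal M$ has states $q_1,\dots,q_m$, one of which is halting, and configurations $(q,i,j)$ with $i,j\ge0$. It starts at $(q_1,0,0)$. A step depends on the state and on which counters are zero, and changes at most one counter by one. Such machines simulate Turing machines [14]. In particular, halting is undecidable, and no algorithm separates the machines that reach a designated accepting state from those that reach a rejecting one.

**Theorem 3.** From $\mathcal M$ one can compute a test plant with the following properties for every infinite $T$.

1. A $T$-repair exists iff $\mathcal M$ does not halt.
2. In that case, the least cardinality of a $T$-repair equals the number of distinct configurations visited by $\mathcal M$. It is attained by a set of finite-state supervisors.

*Proof.* Let $\Lambda=\{\#,p,q_1,\dots,q_m\}$. A *block* is now a string in $\#^+p\,q_1\cdots q_m$. A *track* is an infinite concatenation of blocks, numbered from $0$. Claims are defined as before. A labeling *holds* $(q,i,j)$ on a track if it claims $p$ in block $i+1$ and $q$ in block $i+j+1$.

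For a track $\theta$, the probe $\pi_\theta(i,j)$ consists of blocks $0,\dots,i+j+2$, with $v$ inserted just before the $p$ of block $i$. We use the following tests, in which $\theta,i,j$ are arbitrary.

- **C1.** Trigger: the probe is $\pi_\theta(0,0)$. Cover: $(q_1,0,0)$ is held.
- **C2**, one test for each non-halting $q$. Trigger: the probe is $\pi_\theta(i,j)$, and $(q,i,j)$ is held. Cover: the successor of $(q,i,j)$ is held.
- **C3.** Trigger: the probe is $\pi_\theta(i,j)$, and $(q,i,j)$ is held with $q$ halting. The cover is empty.
- **C4.** Trigger: the probe is $\pi_\theta(0,j)$, and two occurrences of $p$, or two occurrences of state letters, are claimed in it. The cover is empty.

Finite automata can check these conditions. In $\pi_\theta(i,j)$, we have $i=0$ iff no block precedes the marked one, and $j=0$ iff exactly two blocks follow it. Block $i+1$ follows the marked block, and block $i+j+1$ is the last but one. For the successor $(q',i',j')$, block $i'+1$ is the marked block or one of the next two, and block $i'+j'+1$ is one of the last three. These offsets and $q'$ depend only on $q$ and the two zero tests, whose outcomes the automaton guesses and verifies. All inspected letters lie after $v$.

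Suppose that $\mathcal M$ does not halt. For each visited configuration $\kappa$, let $f_\kappa$ make exactly the two claims needed to hold $\kappa$ on each track, and vanish elsewhere. This labeling is finite-state and holds no other configuration. The set of all $f_\kappa$ covers C1. It covers C2 whenever C2 is triggered, because the visited configurations are closed under successor. It never triggers C3 or C4. By Lemma 2, the supervisors $R_{f_\kappa}$ form a $T$-repair for every $T$.

Conversely, let $\mathcal F$ be a $T$-repair. Since $T$ is infinite, we can choose the lengths of the runs of $\#$ so that every $p$ in a track $\theta$ occupies a position in $T$. In each $\pi_\theta(i,j)$, the event $v$ then occurs at an instant in $T$. By Lemma 2, the labelings of $\mathcal F$ fail no test on these probes.

By C1, C2 and induction, every visited configuration is held on $\theta$ by some member. By C3, none of these configurations is halting. By C4, each member holds at most one configuration on $\theta$. This proves both assertions. ∎

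Combining the two cases gives the boundary announced in the introduction.

**Theorem 4.** For any fixed set $T$ of positive integers, the existence of a $T$-repair is decidable iff $T$ is finite. For infinite $T$, the following also hold, already for test plants.

1. The problem stays undecidable for any class of repairs that includes all finite sets of finite-state supervisors.
2. Among instances that have a finite $T$-repair, no computable function of the instance size bounds the least number of members.

*Proof.* The first statement follows from Proposition 2 and Theorem 3.

For 1), make the accepting state of a machine loop without changing the counters, and make its rejecting state halting. An accepting machine then gives a finite repair with finite-state members, and a rejecting machine gives no repair. A decision procedure would separate the two kinds of machine.

For 2), replace halting by such a loop. If the original machine halts after $\ell$ steps, then the least repair has $\ell+1$ members. A computable bound would therefore decide halting. ∎

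Finally, the undecidable notion lies strictly between the two decidable ones.

**Corollary 1.** Some instances have a non-deterministic repair but no deterministic one. Some have an informed repair but no non-deterministic one. In both cases $S/G$ can be taken to be initial-state opaque.

*Proof.* For the first claim, apply Theorem 3 to a machine that alternates between two configurations.

For the second, take a halting machine. Let $f^0$ vanish everywhere, and let $f^1$ equal $1$ outside $W$. The labeling $f^0$ triggers only C1, and $f^1$ satisfies the cover of C1. By Lemma 2, $(\{R_{f^0}\},\{R_{f^1}\})$ is an informed repair. ∎

## VIII. Conclusion

Supervisors with identical attack-free behavior can differ in whether a sensor attacker learns the initial secret. We determined how hard it is to find a secure one. Knowledge of the secret, or observability of all controllable events, leaves a single candidate to check. In general, deterministic repair is 2EXPTIME-complete. Hidden non-deterministic choices repair more systems, but one erasure at an arbitrarily late instant makes their synthesis undecidable.

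These results concern possibilistic opacity, and attackers that need to succeed on only one observation. They do not cover probabilistic leakage, or attackers that must succeed on every run.
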